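# A Short Stability Proof for Decentralized Charging Coordination of Electric Vehicles

Claude

*Autonomous unpublished manuscript*

***Abstract*— Martinez-Piazuelo, Quijano, and Ocampo-Martinez introduced primal-dual dynamics that schedule the charging of plug-in electric vehicles (PEVs) on capacity-limited feeders, and showed that the equilibria set is optimal and asymptotically stable. This paper gives a short, self-contained proof under the same hypotheses: a convex and twice continuously differentiable cost, positive capacities, and a non-negative initial state that meets the energy budgets. We keep the known Lyapunov function $V$ and compare it with the Lagrangian $L$. A one-line estimate shows that $tV-L$ is bounded above, which replaces the invariance principle, and one convexity inequality replaces the Karush–Kuhn–Tucker (KKT) analysis. Convergence is obtained from every admissible initial state. As a by-product, the cost error and the constraint violations are $O(1/t)$ along each trajectory.**

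## I. Introduction

When many PEVs share a distribution network, their charging schedules are coupled by the capacities of the feeder lines. The authors in [1] address this coupling with a continuous-time method. Each PEV moves power between time slots according to the Smith dynamics [2], while Lagrange multipliers rise or fall with the constraint residuals. Their main result [1, Theorem 3] is the asymptotic stability of the equilibria set, which they show to be nonempty, compact, and optimal [1, Theorems 1 and 2].

The proof in [1] has several layers. The equilibria are described through three lemmas and then matched with the KKT points of the scheduling problem. Their existence comes from the multiplier theorem under Slater's condition, and their compactness is referred to [3]. Next, a Lyapunov function $V$ is shown to be non-increasing, with one sign estimate taken from [4], [5]. The remaining difficulty is that $\dot V$ can vanish at infeasible schedules. Hence, the proof ends with LaSalle's theorem and an argument by contradiction that identifies the largest invariant set in $\{\dot V=0\}$.

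Several works study related systems. The authors in [6] confine the multipliers to a simplex of sufficiently large mass, which gives a compact state space but changes the dynamics, and [7] treats generalized Nash equilibrium seeking. The passivity framework of [8], [9] explains why functions like $V$ decrease. The authors in [10] combine it with counterclockwise dissipativity and Barbălat's lemma, but assume bounded payoffs, a property that must be proven here. On the other hand, direct Lyapunov proofs are available for other saddle-point dynamics [11], and explicit rates are known for the Brown–von Neumann–Nash dynamics in zero-sum games [12], [13]. To our knowledge, neither has been given for the dynamics of [1].

Our starting point is that *the Lagrangian increases at rate $V$ whenever the schedules are at rest*. Thus, $V$ cannot stall at a positive value while the Lagrangian remains bounded. This leads to three contributions. First, we prove convergence by differentiating $tV-L$, with no analysis of invariant sets. Second, we obtain optimality and bounded multipliers from a single inequality. Equilibria then exist because $V\to0$, so no multiplier theorem is needed. Together, these steps recover [1, Theorems 1–3], with global attraction, from elementary calculus and the basic existence theory of differential equations. Third, we derive a convergence rate, a question left open in [1, Section VI].

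Some ingredients are inherited. The function $V$ is, up to a factor of two, that of [1], and its monotonicity is the computation of [2], [4], [1], which we carry out in full. Bounding multipliers through a strictly feasible point is classical; see, e.g., the proof of [6, Theorem 3.2]. Supplementing a weak Lyapunov function with a second function is an idea of Matrosov [14], and weighting by time is customary for optimization flows [15]. What we add is the pairing of $V$ with $L$ and the resulting proof.

Sections II and III recall the problem and the dynamics. Section IV states the results, Section V examines an example, and Section VI concludes. The proofs are collected in the Appendix, whose Parts A–D form the complete proof of the main theorem.

## II. Problem Statement

We adopt the model of [1]. Let $\mathcal V$ and $\mathcal F$ be finite nonempty sets of PEVs and feeders. The PEV $i\in\mathcal V$ has a finite nonempty set $\mathcal T^i$ of charging slots, together with a fictitious slot $0$ that holds its unused power. Write $\mathcal T_e^i=\mathcal T^i\cup\{0\}$, $\mathcal T=\bigcup_i\mathcal T^i$, and $\mathcal V_k=\{i: k\in\mathcal T^i\}$. The power that PEV $i$ assigns to slot $k$ is $x_k^i$, and its total budget is $m^i\ge0$ (denoted $e^i(0)/(\eta^i\delta)$ in [1]). The schedules therefore range over the compact set

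$$\Delta=\Big\{\mathbf x\in\mathbb R^n_{\ge0}:\ \sum_{k\in\mathcal T_e^i}x_k^i=m^i,\ \forall i\in\mathcal V\Big\},\qquad n=\sum_{i\in\mathcal V}|\mathcal T^i_e|.$$

The charging rates and the feeder loads are limited by

$$x_k^i-d^i\le0,\quad\forall k\in\mathcal T^i,\ \forall i\in\mathcal V,\tag{1a}$$

$$\sum_{i\in\mathcal V_k}\psi^{z,i}x_k^i-c_k^z\le0,\quad\forall k\in\mathcal T,\ \forall z\in\mathcal F.\tag{1b}$$

Here, $d^i>0$ and $c_k^z>0$ are capacities, and $\psi^{z,i}\in\{0,1\}$ records whether feeder $z$ supplies PEV $i$. We list the left-hand sides of (1) as $g_q(\mathbf x)$, $q\in\mathcal Q$. They form an affine map $\mathbf g$, whose constant Jacobian is denoted by $\mathbf G$. Given a cost $J:\mathbb R^n\to\mathbb R$, the scheduling problem is

$$J^*=\min_{\mathbf x\in\mathcal X}J(\mathbf x),\qquad\mathcal X=\{\mathbf x\in\Delta:\mathbf g(\mathbf x)\le\mathbf 0\}.\tag{2}$$

*Standing Assumption 1:* $J$ is a convex function of class $C^2$. □

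*Remark 1:* Let $\hat{\mathbf x}\in\Delta$ place every budget in the fictitious slot, and let $\sigma>0$ be the smallest capacity in (1). Then $g_q(\hat{\mathbf x})\le-\sigma$ for all $q\in\mathcal Q$. □

## III. Continuous-Time Optimization Dynamics

Attach a multiplier $y_q$ to each $g_q$, and define the Lagrangian, the payoffs, and the switching rates by

$$L(\mathbf x,\mathbf y)=J(\mathbf x)+\mathbf y^\top\mathbf g(\mathbf x),\qquad\mathbf p=-\nabla_{\mathbf x}L,\qquad\rho_{kl}^i=[p_l^i-p_k^i]_+,$$

where $[s]_+=\max\{s,0\}$. In this notation, the dynamics [1, (6)–(7)] read

$$\dot x_k^i=\sum_{l\in\mathcal T_e^i}x_l^i\rho_{lk}^i-x_k^i\sum_{l\in\mathcal T_e^i}\rho_{kl}^i,\quad\forall k\in\mathcal T_e^i,\ \forall i\in\mathcal V,\tag{3a}$$

$$\dot y_q=[g_q]_+-y_q[-g_q]_+,\quad\forall q\in\mathcal Q.\tag{3b}$$

The admissible initial states are those of [1, Standing Assumption 4].

*Standing Assumption 2:* The initial state belongs to $\mathcal S=\Delta\times\mathbb R_{\ge0}^{|\mathcal Q|}$. □

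As in [1], stability is understood relative to $\mathcal S$. The set under study, defined in [1, (11)], is the set $\mathcal E$ of points of $\mathcal S$ at which

$$x_k^i>0\ \Rightarrow\ p_k^i=\max_{l\in\mathcal T_e^i}p_l^i,\quad\forall k\in\mathcal T_e^i,\ \forall i\in\mathcal V,\tag{4a}$$

$$g_q\le0\ \text{ and }\ y_qg_q=0,\quad\forall q\in\mathcal Q.\tag{4b}$$

## IV. Analysis of the Continuous-Time Optimization Dynamics

For any family of numbers $f_{kl}^i$, we abbreviate

$$\langle f\rangle=\sum_{i\in\mathcal V}\ \sum_{k,l\in\mathcal T_e^i}x_k^i\,f_{kl}^i .$$

On $\Delta$, the weights in this sum are non-negative, and their total is the constant $M=\langle1\rangle=\sum_i m^i|\mathcal T_e^i|$. With powers of $\rho$ taken entrywise, let

$$V(\mathbf x,\mathbf y)=\langle\rho^2\rangle+\sum_{q\in\mathcal Q}\Big([g_q]_+^2+y_q[-g_q]_+^2\Big).\tag{5}$$

### A. Invariance Properties

We first record that the state remains admissible, as observed in [1, Propositions 1 and 2].

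*Proposition 1:* Each initial state in $\mathcal S$ determines a unique maximal forward solution of (3), and this solution remains in $\mathcal S$. □

### B. Optimality and Stability of the Equilibria Set

The proof rests on two relations between $V$ and $L$. The first concerns their derivatives, and the second their values.

*Lemma 1:* Along every solution of (3) in $\mathcal S$,

$$V=\mathbf p^\top\dot{\mathbf x}+\mathbf g^\top\dot{\mathbf y},\tag{6a}$$

$$\dot L=V-2\langle\rho^2\rangle,\tag{6b}$$

$$\dot V\le-\langle\rho^3\rangle.\tag{6c}$$

□

*Lemma 2:* For all $(\mathbf x,\mathbf y)\in\mathcal S$ and all $\boldsymbol\xi\in\Delta$,

$$J(\mathbf x)\le L(\boldsymbol\xi,\mathbf y)+\sqrt{(M+\|\mathbf y\|_1)\,V(\mathbf x,\mathbf y)}.\tag{7}$$

□

We can now state the main theorem.

*Theorem 1:* Under Standing Assumptions 1 and 2, the following hold.

i) $\mathcal E$ is the set of equilibria of (3) in $\mathcal S$. It is nonempty and compact, and $\mathbf x^*$ solves (2) whenever $(\mathbf x^*,\mathbf y^*)\in\mathcal E$.

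ii) $\mathcal E$ is globally asymptotically stable in $\mathcal S$. That is, $\mathcal E$ is Lyapunov stable, and every solution starting in $\mathcal S$ exists for all $t\ge0$ and has distance to $\mathcal E$ tending to zero. □

Part i) is [1, Theorems 1 and 2], and part ii) contains [1, Theorem 3]. Notice that [1] excludes unbounded trajectories by appealing to Lyapunov stability, which controls initial states near $\mathcal E$. In contrast, Lemma 2 yields bounded multipliers from any initial state in $\mathcal S$.

*Remark 2:* Every solution $\boldsymbol\xi$ of (2) also occurs in $\mathcal E$. Indeed, take $(\mathbf x^*,\mathbf y^*)\in\mathcal E$, where $V=0$. By (7), $L(\cdot,\mathbf y^*)\ge J^*$ on $\Delta$, while $L(\boldsymbol\xi,\mathbf y^*)\le J^*$ by feasibility. Hence, $\mathbf y^{*\top}\mathbf g(\boldsymbol\xi)=0$, which gives (4b) at $(\boldsymbol\xi,\mathbf y^*)$. Moreover, no transfer of power between two slots of a PEV can lower $L(\cdot,\mathbf y^*)$ from its value at $\boldsymbol\xi$, which gives (4a). □

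### C. Convergence Rate

The proof of Theorem 1 already gives $V=O(1/t)$. Restarting the same estimate at later times improves the exponent. This refinement is not needed for Theorem 1.

*Theorem 2:* Under Standing Assumptions 1 and 2, every solution of (3) satisfies, as $t\to\infty$,

$$V=O(t^{-2}),\qquad|J(\mathbf x(t))-J^*|=O(t^{-1}),\qquad\max_{q\in\mathcal Q}\,[g_q(\mathbf x(t))]_+=O(t^{-1}).$$

The implied constants depend on the problem data and the initial state. □

## V. An Illustrative Example

Consider one PEV with one charging slot, budget $m=2$, and rate limit $d=1$, supplied by a feeder of capacity $3$. Let $J(\mathbf x)=x_0$. The feeder constraint is never active, so we start its multiplier at zero, where it stays. If $y$ denotes the multiplier of $x_1\le1$, then $p_0=-1$, $p_1=-y$, and

$$V=x_0[1-y]_+^2+x_1[y-1]_+^2+[x_1-1]_+^2+y[1-x_1]_+^2 .$$

The only equilibrium is $x_0=x_1=y=1$. At states with $y=1$ and $x_1>1$, we have $V>0$ but $\dot V=0$. This is the obstacle that calls for LaSalle's theorem in [1]. At those same states, however, (6b) gives $\dot L=V>0$. The example also shows that the exponent for $V$ in Theorem 2 cannot be improved in general.

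*Proposition 2:* In this example, every non-constant solution satisfies $\liminf_{t\to\infty}t^2V\ge1$. □

## VI. Concluding Remarks and Future Work

For convex $C^2$ costs and admissible initial states, the optimality and global asymptotic stability of the equilibria set of [1] follow from two elementary relations between the Lyapunov function and the Lagrangian. The same relations give the worst-case decay order $t^{-2}$ of the Lyapunov function. Identity (6b) uses the fact that the payoffs are a gradient. It would be interesting to find a substitute for games without a potential, and to determine whether the estimate survives time discretization.

## Appendix

### A. Proof of Proposition 1

The right-hand side of (3) is locally Lipschitz, so maximal solutions exist and are unique. Summing (3a) over $k$ gives zero, so the budgets are conserved. To check the signs, replace $x_l^i$ by $[x_l^i]_+$ in the first sum of (3a). Along a solution of the modified system, each coordinate $w$ of $(\mathbf x,\mathbf y)$ satisfies $\dot w\ge-\alpha(t)w$ for some continuous $\alpha$. Thus, $w\exp(\int_0^t\alpha)$ is non-decreasing. A modified solution starting in $\mathcal S$ therefore stays non-negative, and so it solves (3). By uniqueness, a solution of (3) that is in $\mathcal S$ remains there for some further time. Since $\mathcal S$ is closed, it never leaves. ■

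### B. Proof of Lemma 1

Exchanging $k$ and $l$ in the inflow terms of (3a) shows that

$$\mathbf w^\top\dot{\mathbf x}=\big\langle\rho_{kl}^i\,(w_l^i-w_k^i)\big\rangle,\quad\forall\mathbf w\in\mathbb R^n.\tag{8}$$

In particular, $\mathbf p^\top\dot{\mathbf x}=\langle\rho^2\rangle$. By (3b), $\mathbf g^\top\dot{\mathbf y}$ is the sum over $q$ in (5). This proves (6a), and also (6b), because $\dot L=-\mathbf p^\top\dot{\mathbf x}+\mathbf g^\top\dot{\mathbf y}$.

Let $h_k^i=\sum_{j\in\mathcal T_e^i}(\rho_{kj}^i)^2$. The function $[s]_+^2$ has the continuous derivative $2[s]_+$. Hence, the product rule and (8) with $\mathbf w=\dot{\mathbf p}$ give

$$\dot V=\mathbf h^\top\dot{\mathbf x}+\sum_q\dot y_q[-g_q]_+^2+2\big(\dot{\mathbf p}^\top\dot{\mathbf x}+\dot{\mathbf g}^\top\dot{\mathbf y}\big).$$

Substituting (8), (3b), $\dot{\mathbf p}=-\nabla^2J\,\dot{\mathbf x}-\mathbf G^\top\dot{\mathbf y}$, and $\dot{\mathbf g}=\mathbf G\dot{\mathbf x}$, we obtain

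$$\dot V=\big\langle\rho_{kl}^i\,(h_l^i-h_k^i)\big\rangle-\sum_qy_q[-g_q]_+^3-2\,\dot{\mathbf x}^\top\nabla^2J\,\dot{\mathbf x}.\tag{9}$$

Both subtracted terms are non-negative. If $\rho_{kl}^i>0$, then $p_l^i>p_k^i$, so $\rho_{lj}^i\le\rho_{kj}^i$ for every $j$. Keeping only the term $j=l$, for which $\rho_{ll}^i=0$, yields $h_l^i-h_k^i\le-(\rho_{kl}^i)^2$. This proves (6c). ■

### C. Proof of Lemma 2

Since $L(\cdot,\mathbf y)$ is convex, and $\boldsymbol\xi$ and $\mathbf x$ have the same budgets,

$$L(\mathbf x,\mathbf y)-L(\boldsymbol\xi,\mathbf y)\le\mathbf p^\top(\boldsymbol\xi-\mathbf x)\le\sum_{i}\sum_{k}x_k^i\Big(\max_lp_l^i-p_k^i\Big)\le\langle\rho\rangle .$$

As $J(\mathbf x)=L(\mathbf x,\mathbf y)-\mathbf y^\top\mathbf g(\mathbf x)$, it follows that

$$J(\mathbf x)-L(\boldsymbol\xi,\mathbf y)\le\langle\rho\rangle+\sum_qy_q[-g_q(\mathbf x)]_+ .$$

The right-hand side is a weighted sum with total weight $M+\|\mathbf y\|_1$, and the corresponding weighted sum of squares is at most $V$. The Cauchy–Schwarz inequality gives (7). ■

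### D. Proof of Theorem 1

*(Equilibria)* On $\mathcal S$, the function $V$ is non-negative, and it vanishes exactly when all the numbers $x_k^i\rho_{kl}^i$, $[g_q]_+$, and $y_q[-g_q]_+$ do. This is condition (4), so $\mathcal E$ is the zero set of $V$. These numbers are also the terms of (3), so every zero of $V$ is an equilibrium. The converse follows from (6a). If $(\mathbf x^*,\mathbf y^*)\in\mathcal E$, then $\mathbf x^*\in\mathcal X$, and (7) gives $J(\mathbf x^*)\le L(\boldsymbol\xi,\mathbf y^*)\le J(\boldsymbol\xi)$ for all $\boldsymbol\xi\in\mathcal X$. Thus, $\mathbf x^*$ solves (2).

*(Boundedness)* For $a\ge0$, let $\Omega_a=\{(\mathbf x,\mathbf y)\in\mathcal S:V\le a\}$. On this closed set, (7) with $\boldsymbol\xi=\hat{\mathbf x}$ from Remark 1 gives

$$\sigma\|\mathbf y\|_1\le J(\hat{\mathbf x})-\min_\Delta J+\sqrt{(M+\|\mathbf y\|_1)\,a},$$

which bounds $\|\mathbf y\|_1$. Hence, every $\Omega_a$ is compact, including $\Omega_0=\mathcal E$. By (6c), $V$ is non-increasing, so each solution stays in one such set. It therefore exists for all $t\ge0$, and $L$ is bounded along it.

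*(Decay)* By (6b), (6c), and the inequality $r^2(2-r)\le2$ for $r\ge0$, applied to $r=t\rho_{kl}^i$,

$$\frac{d}{dt}\,(tV-L)=t\dot V+2\langle\rho^2\rangle\le\big\langle\rho^2(2-t\rho)\big\rangle\le\frac{2M}{t^2},\quad\forall t>0.\tag{10}$$

The last expression is integrable on $[1,\infty)$, and $L$ is bounded. Consequently, $tV$ is bounded and $V\to0$. Any accumulation point of a solution is then a zero of $V$, so $\mathcal E\neq\emptyset$.

*(Stability)* Let $\mathcal U$ be an open set containing $\mathcal E$. The nested compact sets $\Omega_a\setminus\mathcal U$, $a>0$, have empty intersection, so $\Omega_a\subseteq\mathcal U$ for some $a>0$. This $\Omega_a$ is a neighborhood of $\mathcal E$ in $\mathcal S$ that no solution leaves, which proves Lyapunov stability. Every solution enters it because $V\to0$, which proves global attraction. ■

### E. Proof of Theorem 2

Fix $(\mathbf x^*,\mathbf y^*)\in\mathcal E$, and let $Y$ bound both $\|\mathbf y^*\|_1$ and $\sup_t\|\mathbf y(t)\|_1$. From (5), $[g_q]_+\le\sqrt V$. Apply (7) at $(\mathbf x^*,\mathbf y^*)$ with $\boldsymbol\xi=\mathbf x$, and at $(\mathbf x,\mathbf y)$ with $\boldsymbol\xi=\mathbf x^*$. Along the solution, this gives

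$$-Y\sqrt V\le J(\mathbf x)-J^*\le\sqrt{(M+Y)V}.$$

It thus suffices to bound $t\sqrt{V(t)}$. We also have $-\sqrt{YV}\le\mathbf y^\top\mathbf g\le Y\sqrt V$, where the lower bound is the Cauchy–Schwarz inequality. Hence, $|L-J^*|\le K\sqrt V$ for a constant $K$.

Let $s>0$ satisfy $V(s)>0$, and put $\tau=V(s)^{-1/2}$. For $t\ge s$, the computation (10) remains valid with the weight $t$ replaced by $t-s+\tau$. Integrating over $[s,2s]$ and using $V(2s)\le V(s)$, we find

$$sV(2s)\le\tau V(s)+L(2s)-L(s)+\frac{2M}{\tau}\le C\sqrt{V(s)},\qquad C=1+2K+2M.$$

The bound $sV(2s)\le C\sqrt{V(s)}$ also holds if $V(s)=0$, since then $V(2s)=0$. Therefore, $\varphi(t)=t\sqrt{V(t)}$ satisfies $\varphi(2s)^2\le4C\varphi(s)$ for all $s\ge0$. Its maximum $\Phi$ over any interval $[0,T]$ obeys $\Phi^2\le4C\Phi$, and so $\varphi\le4C$. ■

### F. Proof of Proposition 2

With two slots and a linear cost, (9) becomes

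$$\dot V=-x_0[1-y]_+^3-x_1[y-1]_+^3-y[1-x_1]_+^3 .$$

By Theorem 1, the weights $x_0,x_1,y$ are eventually at least $1/4$. From then on, each of the three brackets is at most $2\sqrt V$, so $\dot V\ge-2V^{3/2}$. By uniqueness, a non-constant solution never reaches the equilibrium, and thus $V>0$. Hence, $\frac{d}{dt}V^{-1/2}\le1$ for all large $t$, and integration gives the claim. ■
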